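# MINIMAX DENSITY ESTIMATION WITH MISSING RESPONSES AND AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

The density of a response that is missing at random can be estimated by weighting a kernel estimator with inverse propensity scores. We determine how much accuracy must be lost when the scores are unknown. The propensity score and the density of the auxiliary variables are assumed to be bounded away from zero on a cube and to have Hölder smoothness $\alpha$. The conditional density of the response has smoothness $s$ in the response and $\beta\geq0$ in the auxiliary variables. If $\beta>\alpha$, the auxiliary density among complete cases must also have smoothness $\beta$. For known smoothness indices, we obtain the minimax rates, without logarithmic gaps, for squared error at a point and for integrated squared error over a bounded interval. This gives necessary and sufficient conditions in this model for attaining the rate available with known scores. If $0<\beta<\alpha$ and that rate is unattainable at a point, the integrated rate is strictly faster than the pointwise rate. The upper bounds are attained by bias-corrected Horvitz–Thompson-type estimators.

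*Key words:* higher-order influence function; Horvitz–Thompson estimator; integrated squared error; minimax rate; missing at random; principal components.

## 1. Introduction

In many studies the distribution of an outcome is of interest, but the outcome is recorded for only some of the subjects. If the chance of recording it depends on auxiliary variables, a density estimate based on the complete cases is generally inconsistent. Weighting each complete case by the inverse of this chance, the propensity score, removes the inconsistency. With known scores bounded away from zero, a density of smoothness $s$ can be estimated with squared error of order $n^{-2\rho_0}$, where $\rho_0=s/(2s+1)$, just as with full data.

The scores are rarely known. Dubnicka (2009) estimated them by the Nadaraya–Watson method. Her main result expands the resulting kernel density estimator (KDE) about the KDE with true scores, and she concludes that estimating the scores does not increase the asymptotic bias or variance. With $d$ continuous auxiliary variables, her conditions require more than $d$ derivatives of the propensity score. The stated remainder is $o_p(1)$, which does not control the error on the scale of the standard deviation. Related weighted estimators are studied by Wang (2008), Mojirsheibani, Manley & Pouliot (2017) and Baraket *et al.* (2026).

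Doubly robust density estimators (Kennedy, Balakrishnan & Wasserman 2023; Luedtke & Chung 2024) also estimate the conditional density of the response, and their remainders are bounded by products of estimation errors. Suppose that the propensity score has smoothness $\alpha$ and that the conditional density has smoothness $\beta$ in the auxiliary variables. Multiplying the usual optimal rates for these two functions gives $n^{-\rho_{\rm DR}}$, where
$$\rho_{\rm DR}=\frac{\alpha}{2\alpha+d}+\frac{\beta}{2\beta+d+\beta/s}.$$
For the *mean* of the response, such a product rate can be beaten. When $\alpha+\beta<d/2$ and the auxiliary density among complete cases is smooth enough, the optimal exponent is $2(\alpha+\beta)/(d+2\alpha+2\beta)$ (Robins *et al.* 2008, 2009, 2017). To our knowledge, the corresponding rates for the density have not been determined.

We show, under conditions (a1)–(a4) below, that the minimax mean squared error (MSE) at a point has order $n^{-2\min(\rho_0,\rho_{\rm P})}$. The minimax mean integrated squared error (MISE) over a bounded interval has order $n^{-2\min(\rho_0,\rho_{\rm I})}$. Here
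$$\rho_{\rm P}=\frac{2(\alpha+\beta)}{d+D_{\rm P}},\qquad \rho_{\rm I}=\frac{2(\alpha+\beta)}{d+D_{\rm I}},\tag{1}$$
$$D_{\rm P}=2\alpha+2\beta+\beta/s,\qquad D_{\rm I}=2\beta+\max\{2\alpha,\ 2\min(\alpha,\beta)+\beta/s\}.$$
We have $\rho_{\rm I}>\rho_{\rm P}$ exactly when $0<\beta<\alpha$. By contrast, the pointwise and integrated rates over Hölder classes agree for full-data density estimation, and also in the results of Kennedy *et al.* (2024) and Liu & Neykov (2026) for conditional treatment effects. The gain arises because one propensity score acts on every value of the response. Most of the bias then lies in a few directions, which can be learned from the complete cases.

We now fix the notation. The triples $(x_i,y_i,r_i)$, $i=1,\dots,n$, are independent and identically distributed. We always observe $x_i\in[0,1]^d$ and $r_i\in\{0,1\}$, and we observe $y_i\in\mathbb R$ when $r_i=1$. Let $f$ be the density of $x_i$, $g(y\mid x)$ the conditional density of $y_i$, and $g$ its marginal density. Put
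$$\pi(x)=\Pr(r_i=1\mid x_i=x),\qquad w=\pi f,\qquad v(x,y)=w(x)g(y\mid x).$$

For $\gamma>0$, a function belongs to $\mathcal H^\gamma(C)$ if its derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $C$, and those of the highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $C$. The class $\mathcal H^0(C)$ consists of the measurable functions bounded by $C$. Fix $\alpha,s>0$, $\beta\ge0$, $0<\epsilon\le1/4$ and $C_0\ge2$. Let $\mathcal P$ be the set of distributions satisfying the following conditions.

(a1) $\Pr(r_i=1\mid x_i,y_i)=\pi(x_i)$, and $\pi\ge\epsilon$ and $f\ge\epsilon$ on $[0,1]^d$.

(a2) $\pi,f\in\mathcal H^\alpha(C_0)$.

(a3) $g(\cdot\mid x)\in\mathcal H^s(C_0)$ on $\mathbb R$ for every $x$.

(a4) $g(y\mid\cdot)\in\mathcal H^\beta(C_0)$ for every $y$, and $w\in\mathcal H^\beta(C_0)$.

If $\beta\le\alpha$, the condition on $w$ follows from (a2), apart from the value of the constant. If $\beta=0$, condition (a4) is redundant. We estimate $g$ on $[0,1]$, and $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $L^1$ and $L^2$ norms on this interval.

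## 2. Bias-corrected Horvitz–Thompson-type estimators

Write $K_h(\cdot)=K(\cdot/h)/h$. We require the following of the kernel.

(b1) $K$ is bounded, $\int(1+|u|^s)|K(u)|\,du<\infty$, $\int K=1$, and $\int u^jK(u)\,du=0$ for integers $1\le j<s$.

The KDE with true scores and the proposed estimator are
$$\hat g_h^{\rm HTt}(y)=\frac1n\sum_{i=1}^n\frac{r_iK_h(y-y_i)}{\pi(x_i)},\qquad \hat g_h(y)=\frac1n\sum_{i=1}^n\frac{r_iK_h(y-y_i)}{\hat\pi(x_i)}+\hat\Theta(y).\tag{2}$$
Here $\hat\pi$ is a pilot estimate, and $\hat\Theta$ estimates
$$\Theta(y)=\int\xi(x)v(x,y)\,dx,\qquad \xi=1/\pi-1/\hat\pi.$$
We construct two versions of $\hat g_h$: $\hat g_h^{\rm P}$ for pointwise error and $\hat g_h^{\rm I}$ for integrated error.

Expanding a bias in powers of the pilot errors and truncating the terms by resolution is due to Robins *et al.* (2008, 2017). Using separate subsamples for separate factors follows Newey & Robins (2018). We add a different amount of smoothing in $y$ for each term, and a projection on estimated eigenvectors that resembles reduced-rank regression (Izenman 1975).

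### 2.1. Estimating propensity scores

A crude pilot suffices. Use the first $n_0=\lceil n^{1/2}\rceil$ observations, and divide $[0,1]^d$ into $N_0$ congruent cubes, where $N_0$ is the largest power of $2^d$ not exceeding $n^{1/8}$. On each cube, let $\hat\pi$ be the proportion of its pilot observations that are complete, truncated to $[\epsilon,1]$ and set to 1 for an empty cube. Let $\hat w$ be $N_0/n_0$ times the number of its complete pilot observations, truncated to $[\epsilon^2,C_0]$.

Put $c_0=\min(\alpha,1)/(16d)$ and $M=\lceil1/c_0\rceil$. Define $e_0=(f-w/\hat\pi)/\hat w=\xi w/\hat w$, and $e_i=w/\hat w$ for $i\ge1$. The binomial theorem gives
$$\Theta(y)=\sum_{m=0}^{M-1}(-1)^m\binom M{m+1}\int e_0e_1\cdots e_m\,v(x,y)\,dx+\int\xi\Big(1-\frac w{\hat w}\Big)^Mv(x,y)\,dx.\tag{3}$$
From the remaining observations, form disjoint subsamples $\mathcal S_0,\dots,\mathcal S_{M+2}$ of size $n_1=\lfloor(n-n_0)/(M+3)\rfloor$.

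### 2.2. Decomposing the bias

Let $N$ be the largest power of $2^d$ not exceeding $n$, let $\mathcal K=\{N,2^dN,2^{2d}N,\dots\}$, and let $p=\lceil\max(\alpha,\beta,s)\rceil$. For $k\in\mathcal K$, divide $[0,1]^d$ into $k$ congruent cubes. Let $P_k$ be the orthogonal projection, for Lebesgue measure, on piecewise polynomials of total degree at most $p$. Put $\Delta_N=P_N$, and $\Delta_k=P_k-P_{k/2^d}$ for $k>N$. Define $P_k'$ and $\Delta_k'$ in the same way with degree $Mp$. We use the same symbols for the kernels of these projections.

A *block* is a vector $\mathbf k=(k_0,\dots,k_{m+1})\in\mathcal K^{m+2}$ with $0\le m<M$ and $k_{m+1}\le\max_{i\le m}k_i$. For each block, put
$$a=\prod_{i=0}^m\Delta_{k_i}e_i,\qquad b(\cdot,y)=\Delta'_{k_{m+1}}v(\cdot,y),\qquad \theta_{\mathbf k}(y)=\int a(x)b(x,y)\,dx.$$
The function $a$ lies in the range of $P'_k$ for $k=\max_{i\le m}k_i$. The $m$th integral in the sum in (3) is therefore the sum of $\theta_{\mathbf k}$ over blocks of length $m+2$. Absolute convergence follows from the bounds in Appendix I.

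Divide $[0,1]$ into $L$ equal intervals. Let $\Phi_L(y)$ be the vector of orthonormal Legendre polynomials of degree at most $p$ on these intervals, each extended by zero. Put $z_{0j}=\{1-r_j/\hat\pi(x_j)\}/\hat w(x_j)$, and $z_{ij}=r_j/\hat w(x_j)$ for $i\ge1$. Given the pilot, an unbiased estimator of $\vartheta=\int\Phi_L\theta_{\mathbf k}$ is
$$\hat\vartheta=\int\prod_{i=0}^m\Big\{\frac1{n_1}\sum_{j\in\mathcal S_i}z_{ij}\Delta_{k_i}(x,x_j)\Big\}\Big\{\frac1{n_1}\sum_{j\in\mathcal S_M}r_j\Phi_L(y_j)\Delta'_{k_{m+1}}(x,x_j)\Big\}dx.$$

Now write $\mathbf b(x)=\int\Phi_L(y)b(x,y)\,dy$ and $\Sigma=\int\mathbf b\mathbf b^{\rm T}dx$. Since $\vartheta=\int a\mathbf b\,dx$, the vector $\vartheta$ is small in any direction in which $\Sigma$ is small. Because $\Delta'_k$ is an orthogonal projection, $\Sigma$ has the unbiased estimator
$$G=\frac1{n_1^2}\sum_{i\in\mathcal S_{M+1}}\sum_{j\in\mathcal S_{M+2}}r_ir_j\Delta'_{k_{m+1}}(x_i,x_j)\Phi_L(y_i)\Phi_L(y_j)^{\rm T}.$$
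Let $\hat\Sigma=(G+G^{\rm T})/2$.

### 2.3. Selecting the smoothing parameters

Put $A=\alpha/d$, $B=\beta/d$ and $\Gamma=\max(A,B)$. For a block, let $\sigma_0=A$, $\sigma_1=\dots=\sigma_m=\Gamma$ and $\sigma_{m+1}=B$. Call an index $i$ *fine* if $k_i>N$. Choose $i^*\le m$ for which $k_{i^*}$ is largest, and define
$$\delta=\prod_{\text{fine }i\le m}k_i^{-\sigma_i},\qquad \mu=\prod_{\text{fine }i\le m+1}k_i^{-\sigma_i},\qquad t=N\prod_{i\ne i^*}\frac{k_i}N,\qquad V=\frac t{n^2}.$$
If no index is fine, set $\delta=\mu=n^{-c_0}$ instead. These numbers are deterministic, and $t\in\mathcal K$ with $t\ge k_{m+1}$. We estimate a block by one of two rules.

*Series rule.* Take $L=\lfloor(\delta^2/V)^{1/(2s+1)}\rfloor$ and $\hat\theta_{\mathbf k}=\Phi_L^{\rm T}\hat\vartheta$, with $\hat\theta_{\mathbf k}=0$ if $L=0$.

*Spectral rule.* Take $L=\lceil V^{-1/(4s+1)}\rceil$ and $J=\lfloor\mu V^{-1/2}\rfloor$. Let $\hat\Pi$ project on the eigenvectors of the $J$ largest eigenvalues of $\hat\Sigma$, or on the whole space if $J$ exceeds its dimension. Put $\hat\theta_{\mathbf k}=\Phi_L^{\rm T}\hat\Pi\hat\vartheta$.

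Let $(D,\rho)$ be $(D_{\rm P},\rho_{\rm P})$ for $\hat g^{\rm P}_h$ and $(D_{\rm I},\rho_{\rm I})$ for $\hat g_h^{\rm I}$. Put $\kappa=2d/(d+D)<2$ and $T=N^\kappa$.

- If $t=N$, use the series rule.
- If $N<t\le T$, use the spectral rule for $\hat g_h^{\rm I}$ when $\alpha>\beta$, and the series rule otherwise.
- If $t>\max(N,T)$, set $\hat\theta_{\mathbf k}=0$.

Finally,
$$\hat\Theta=\sum_{m=0}^{M-1}(-1)^m\binom M{m+1}\sum_{\mathbf k\text{ of length }m+2}\hat\theta_{\mathbf k}.$$
Both rules return zero when $\delta^2<N/n^2$, so only finitely many terms are non-zero.

## 3. Numerical illustration

The table evaluates the exponents for $s=2$, $\alpha=2$ and $\beta=1$. An entry $u$ means a squared error of order $n^{-u}$. The entries come from the formulae in Section 1, not from a simulation.

| $d$ | Product bound, $2\min(\rho_0,\rho_{\rm DR})$ | Minimax MSE | Minimax MISE |
|---|---|---|---|
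| 4 | 0.800 | 0.800 | 0.800 |
| 5 | 0.711 | 0.800 | 0.800 |
| 8 | 0.524 | 0.800 | 0.800 |
| 9 | 0.482 | 0.774 | 0.800 |
| 12 | 0.388 | 0.649 | 0.667 |

The product bound gives the full-data rate for at most four auxiliary variables. The true limits are eight for the MSE and nine for the MISE.

## 4. Theoretical details

The first result compares the proposed estimators with the KDE that uses the true scores.

**Theorem 1.** *Assume* (b1). *There are constants $C,c>0$ such that, for all large $n$, all $0<h\le1$ and every distribution in $\mathcal P$,*
$$\mathrm E\|\hat g_h^{\rm I}-\hat g_h^{\rm HTt}\|_2^2\le Cn^{-2\rho_{\rm I}}+Cn^{-c}\{h^{2s}+(nh)^{-1}\},$$
$$\sup_{0\le y\le1}\mathrm E\{\hat g_h^{\rm P}(y)-\hat g_h^{\rm HTt}(y)\}^2\le Cn^{-2\rho_{\rm P}}+Cn^{-c}\{h^{2s}+(nh)^{-1}\}.$$

The second result shows that the resulting risks have the smallest possible order.

**Theorem 2.** *Let $\alpha,s>0$, $\beta\ge0$, $d\ge1$ and $y_0\in[0,1]$. With infima taken over all estimators,*
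$$\inf_{\hat g}\sup_{\mathcal P}\mathrm E\|\hat g-g\|_2^2\asymp n^{-2\min(\rho_0,\rho_{\rm I})},\qquad \inf_{\hat g}\sup_{\mathcal P}\mathrm E\{\hat g(y_0)-g(y_0)\}^2\asymp n^{-2\min(\rho_0,\rho_{\rm P})}.$$
*Under* (b1), *the rates are attained by $\hat g_h^{\rm I}$ and $\hat g_h^{\rm P}$, respectively, with $h\asymp n^{-1/(2s+1)}$. The first statement also holds with $\|\cdot\|_1$ in place of $\|\cdot\|_2$. The lower bounds hold even if it is known that $w\equiv1/2$.*

The bias of $\hat g_h^{\rm HTt}$ is $O(h^s)$ and its variance is $O\{(nh)^{-1}\}$. The upper bounds in Theorem 2 therefore follow from Theorem 1, which is proved in Appendix I. The lower bounds are proved in Appendix II. The two theorems and the Cauchy–Schwarz inequality give the following.

**Corollary.** *Assume* (b1) *and let $h\asymp n^{-1/(2s+1)}$. If $\rho_{\rm I}>\rho_0$, then, uniformly over $\mathcal P$,*
$$\mathrm E\|\hat g_h^{\rm I}-\hat g_h^{\rm HTt}\|_2^2=o\{(nh)^{-1}\},\qquad \mathrm{MISE}(\hat g_h^{\rm I})=\mathrm{MISE}(\hat g_h^{\rm HTt})+o\{(nh)^{-1}\}.$$
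*If $\rho_{\rm I}<\rho_0$, no estimator has MISE $O\{(nh)^{-1}\}$ uniformly over $\mathcal P$. The same statements hold at each point of $[0,1]$, with $\rho_{\rm P}$, $\hat g_h^{\rm P}$ and the MSE.*

Expansion (7) of Dubnicka (2009) contains the further term
$$\frac1n\sum_{i=1}^n\Big\{1-\frac{r_i}{\pi(x_i)}\Big\}\mathrm E\{K_h(y-y_i)\mid x_i\}.$$
Under our conditions it has mean zero and variance $O(n^{-1})$, so including it does not change the order of the remainder. Her setting corresponds to $s=2$ and $\beta=0$, for which $\rho_{\rm I}=\rho_{\rm P}>\rho_0$ means $\alpha>d/3$. The corrected estimators thus satisfy that expansion with remainder $o\{(nh)^{-1/2}\}$ in mean square, under $\alpha>d/3$ instead of $\alpha>d$. No estimator can lower the threshold $d/3$ uniformly over $\mathcal P$.

Theorem 2 also improves strictly on the product bound whenever $\rho_{\rm DR}<\rho_0$. Indeed, if $D_{\rm P}\le d$, then $\rho_{\rm P}\ge(\alpha+\beta)/d>\rho_{\rm DR}$. If $D_{\rm P}>d$, then $\rho_{\rm P}>(\alpha+\beta)/D_{\rm P}\ge\rho_0$.

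## 5. Discussion

In the model (a1)–(a4), the cost of unknown propensity scores depends on the loss function. If $\alpha\le\beta$, the pointwise and integrated exponents agree. If $\alpha\ge\beta+\beta/(2s)$, then $\rho_{\rm I}=2(\alpha+\beta)/(d+2\alpha+2\beta)$, the exponent found by Robins *et al.* for a mean. In this range, the unknown scores contribute the same term to the integrated rate for the whole density as to the rate for a single mean. Between these ranges, $\rho_{\rm I}=2(\alpha+\beta)/(d+4\beta+\beta/s)$.

The estimators use the smoothness indices and the bounds defining $\mathcal P$. They split the sample many times, and we make no claim about their behaviour in small samples. We have not treated adaptation, or the case in which $\beta>\alpha$ and $w$ has smoothness less than $\beta$. On the boundary $\rho=\rho_0$ we obtain the rate but not the constant. The variance reduction discussed by Dubnicka (2009) is $O(n^{-1})$, which is below the precision of Theorem 1.

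## Appendix I: Results for the bias-corrected estimators

Constants implied by $\lesssim$ depend only on $\alpha,\beta,s,d,\epsilon,C_0$ and $K$. The positive constants $c$ and $C$ may change from line to line.

**Step 1. Reduction to the blocks.** Consider the relative frequencies of all pilot observations, and of complete ones, in the $N_0$ cubes. By Hoeffding's inequality, they are all within $n^{-3/16}$ of their means on an event $\Omega$ with $\Pr(\Omega^c)\le4N_0\exp(-2n^{1/8})$. The oscillations of $f$ and $w$ on a cube are $O(N_0^{-\min(\alpha,1)/d})$. Hence, on $\Omega$,
$$\|\xi\|_\infty+\|e_0\|_\infty+\|1-w/\hat w\|_\infty\lesssim n^{-c_0},$$
and the last term of (3) is $O(n^{-1})$. Off $\Omega$, these quantities are bounded because of the truncation.

By (2),
$$\hat g_h(y)-\hat g_h^{\rm HTt}(y)=\hat\Theta(y)-\frac1n\sum_{i=1}^nr_i\xi(x_i)K_h(y-y_i).\tag{4}$$
Since $\xi$ is bounded, the terms with $i\le n_0$ contribute a second moment $\lesssim(n_0^2+n_0/h)/n^2$. Given the pilot, the other summands are independent, with mean $K_h*\Theta(y)$ and variance $\lesssim\|\xi\|_\infty^2/h$. Also $\Theta\in\mathcal H^s(C\|\xi\|_\infty)$, so $|K_h*\Theta-\Theta|\lesssim\|\xi\|_\infty h^s$.

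Note that $h^{2s}+(nh)^{-1}\ge n^{-2\rho_0}$ for every $h$. The average in (4) therefore differs from $\Theta(y)$ by a variable with second moment $\lesssim n^{-c}\{h^{2s}+(nh)^{-1}\}$.

From now on, expectations are conditional on the pilot. Let $\mathcal E_{\mathbf k}$ be the root mean squared error of $\hat\theta_{\mathbf k}$, taken in $\|\cdot\|_2$ for $\hat g^{\rm I}_h$ and at an arbitrary $y\in[0,1]$ for $\hat g_h^{\rm P}$. By Minkowski's inequality, it suffices to prove that
$$\sum_{\mathbf k}\mathcal E_{\mathbf k}\lesssim n^{-\rho}+n^{-\rho_0-c}\quad\text{on }\Omega,\tag{5}$$
and that the sum is bounded off $\Omega$. We work on $\Omega$. This event is used below only for the $M$ blocks with no fine index, and off $\Omega$ the same calculations bound their errors by a constant.

**Step 2. Size and variance of a block.** Call the dyadic cubes of volume $2^d/k$ the *$k$-cells*. The kernels $\Delta_k(x,x')$ and $\Delta'_k(x,x')$ are bounded by $Ck$ and vanish unless $x$ and $x'$ share a $k$-cell. In particular, these operators are uniformly bounded in the supremum norm.

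On each pilot cube, $e_0\in\mathcal H^\alpha(C)$, and $e_i\in\mathcal H^{\max(\alpha,\beta)}(C)$ for $i\ge1$. Also $v(\cdot,y)\in\mathcal H^\beta(C)$. For $k>N$, each $k$-cell lies in a pilot cube, and both operators annihilate polynomials of degree at most $p$ on it. Taylor's theorem gives
$$\|a\|_\infty\lesssim\delta,\qquad \|b\|_\infty\lesssim\mu/\delta,\qquad \|\theta_{\mathbf k}\|_\infty\lesssim\mu.\tag{6}$$
Moreover, $\theta_{\mathbf k}(y)=\int(\Delta'_{k_{m+1}}a)(x)v(x,y)\,dx$ belongs to $\mathcal H^s(C\delta)$. Thus
$$\sup_{[0,1]}|\theta_{\mathbf k}-\Phi_L^{\rm T}\vartheta|\lesssim\delta L^{-s}.\tag{7}$$

We next show that, for every unit vector $u$,
$$\operatorname{var}(u^{\rm T}\hat\vartheta)\lesssim V.\tag{8}$$
This statistic is a multi-sample U-statistic with one argument from each of $m+2$ independent samples. Its kernel has the form
$$U=\int\prod_{i=0}^{m+1}z_i\Delta_{k_i}(x,x_i)\,dx,$$
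with $\Delta'$ in the last factor. The multipliers satisfy $\mathrm E(z_i^2\mid x_i)\lesssim1$. For $z_{m+1}=r\,u^{\rm T}\Phi_L(y)$, this follows from orthonormality and the bound on $g(y\mid x)$.

For a non-empty set $S$ of indices, let $U_S$ be the conditional expectation of $U$ given the arguments in $S$. The Hoeffding decomposition bounds the variance by $\sum_Sn_1^{-|S|}\mathrm EU_S^2$. Each factor outside $S$ has expectation bounded uniformly in $x$. Choose $j\in S$ with $k_j$ largest, taking $j=i^*$ if $i^*\in S$. Since the cells are nested, integration over $x$ gives
$$|U_S|\lesssim\prod_{i\in S}|z_i|\prod_{i\in S\setminus\{j\}}k_i\,1\{x_i\text{ and }x_j\text{ share a }k_i\text{-cell}\}.$$
Given $x_j$, these events are independent with probabilities $O(1/k_i)$. Therefore
$$n_1^{-|S|}\mathrm EU_S^2\lesssim n^{-1}\prod_{i\in S\setminus\{j\}}(k_i/N)\lesssim V,$$
which proves (8).

**Step 3. Error of $\hat\Sigma$.** We show that, whenever the spectral rule is used,
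$$\mathrm E\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim(VL)^{1/2}.\tag{9}$$
We use two facts. First, let $X$ be an $L\times L$ matrix of independent centred normal variables with variances $\varsigma_{ll'}^2$. Theorem 3.1 of Bandeira & van Handel (2016) gives, with a universal constant,
$$\mathrm E\|X\|_{\rm op}\lesssim\max_l\Big(\sum_{l'}\varsigma_{ll'}^2\Big)^{1/2}+\max_{l'}\Big(\sum_l\varsigma_{ll'}^2\Big)^{1/2}+\max_{l,l'}\varsigma_{ll'}(\log L)^{1/2}.\tag{10}$$
Second, if each of $W_1,\dots,W_H$ is a sum of independent Bernoulli variables, then
$$\mathrm E\max_jW_j\le\log\sum_j\mathrm Ee^{W_j}\le\log H+(e-1)\max_j\mathrm EW_j.\tag{11}$$

Write $k=k_{m+1}$, so that $N\le k\le t\le T$. Let $\bar G$ be the conditional expectation of $G$ given the auxiliary variables. It is a two-sample U-statistic with mean $\Sigma$ and kernel $\Delta'_k(x,x')\eta(x)\eta(x')^{\rm T}$, where $\eta(x)=\mathrm E\{r\Phi_L(y)\mid x\}$. By Bessel's inequality, $\eta(x)$ has bounded Euclidean norm. In Frobenius norm, the kernel therefore has bounded conditional means given either argument, and second moment $O(k)$. Hence
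$$\mathrm E\|\bar G-\Sigma\|_{\rm F}^2\lesssim1/n+k/n^2\lesssim V.$$

To treat $G-\bar G$, condition on the auxiliary variables. In each $k$-cell, number the observations of $\mathcal S_{M+1}$, and separately those of $\mathcal S_{M+2}$. For integers $u,u'\ge1$, collect the pairs formed by the $u$th observation of the first sample and the $u'$th of the second in the same cell. Let $\tau=\tau_{uu'}$ be the number of such pairs. Every non-zero summand of $G$ belongs to exactly one collection, and the summands within a collection are conditionally independent.

Fix a collection. Split the matrix into $(p+1)^2$ submatrices of size $L\times L$ according to the degrees of the Legendre polynomials. In each submatrix, a summand has at most one non-zero entry. That entry is $O(kL/n^2)$, and its position is given by the intervals containing the two responses.

By symmetrization, the expected norm of the centred sum is at most a constant times that of the sum with independent standard normal multipliers. Given the data, the latter sum has independent normal entries. The numbers of summands in a given row, column and entry are sums of independent Bernoulli variables, with means $O(\tau/L)$, $O(\tau/L)$ and $O(\tau/L^2)$. By (10), (11) and Jensen's inequality, the collection contributes at most
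$$C\frac{kL}{n^2}\{(\tau/L)^{1/2}+1\{\tau\ge1\}\log(2L)\}.$$

Since $n/k\le2^d$,
$$\mathrm E\tau_{uu'}\le k\frac{(Cn/k)^{u+u'}}{u!\,u'!}\le\frac{n^2}k\frac{C^{u+u'}}{u!\,u'!},$$
and so $\sum_{u,u'}\mathrm E\tau_{uu'}^{1/2}\lesssim nk^{-1/2}$. The number of non-empty collections is at most the product of the largest cell counts of the two independent samples. By (11), its expectation is $O(\log^2n)$. Consequently
$$\mathrm E\|G-\bar G\|_{\rm op}\lesssim(VL)^{1/2}+VL\log^3n.$$
Now $V\le n^{\kappa-2}$, so $VL\lesssim V^{4s/(4s+1)}\le n^{-c}$. The second term is therefore absorbed by the first, and (9) follows.

**Step 4. Error of one block.** For the series rule, use (7), (8) and $\|\Phi_L(y)\|^2\lesssim L$, or use (6) if $L=0$. At every $y\in[0,1]$, and hence also in $\|\cdot\|_2$, we obtain
$$\mathcal E_{\mathbf k}\lesssim\delta(L+1)^{-s}+(LV)^{1/2}\lesssim\delta^{1/(2s+1)}V^{s/(2s+1)}.\tag{12}$$

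For the spectral rule, let $u$ be a unit vector orthogonal to the range of $\hat\Pi$, if there is one. Write $\lambda_j$ for the $j$th largest eigenvalue. Weyl's inequality gives
$$u^{\rm T}\Sigma u\le\lambda_{J+1}(\hat\Sigma)+\|\hat\Sigma-\Sigma\|_{\rm op}\le\frac{\operatorname{tr}\Sigma}{J+1}+2\|\hat\Sigma-\Sigma\|_{\rm op}.$$
By the Cauchy–Schwarz and Bessel inequalities and (6), we have $(u^{\rm T}\vartheta)^2\lesssim\delta^2u^{\rm T}\Sigma u$ and $\operatorname{tr}\Sigma\lesssim\mu^2/\delta^2$. Taking the supremum over $u$ and applying (9) yields
$$\mathrm E\|\vartheta-\hat\Pi\vartheta\|^2\lesssim\frac{\mu^2}{J+1}+\delta^2(VL)^{1/2}.$$
The projection $\hat\Pi$ has rank at most $J$ and is independent of $\hat\vartheta$. Thus (8) gives $\mathrm E\|\hat\Pi(\hat\vartheta-\vartheta)\|^2\lesssim JV$. Adding the squared error from (7) and inserting $J$ and $L$, we find
$$\mathcal E_{\mathbf k}\lesssim\mu^{1/2}V^{1/4}+\delta V^{s/(4s+1)}.\tag{13}$$

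**Step 5. Counting the blocks.** A block with $t=N$ has no fine index, or only the fine index $i^*$. In the second case $\delta\le k_{i^*}^{-A}$. By (12), all blocks with $t=N$ together contribute $O(n^{-\rho_0-c})$ to (5).

A block with $t>N$ has $q\ge2$ fine indices. Order their values as $k_{(1)}\ge\dots\ge k_{(q)}$, with $k_{(1)}=k_{i^*}$. Then $t=k_{(2)}\prod_{i\ge3}(k_{(i)}/N)$, and
$$\delta\le\Big(\frac{k_{(2)}}{k_{(1)}}\Big)^A\prod_{i\ge2}k_{(i)}^{-A},\qquad \mu\le\Big(\frac{k_{(2)}}{k_{(1)}}\Big)^Ak_{(2)}^{-(A+B)}\prod_{i\ge3}k_{(i)}^{-\Gamma}.\tag{14}$$
To verify this, replace $k_{(1)}$ by $k_{(2)}$. This accounts for the first factor, because $\sigma_{i^*}\ge A$, and leaves every value at most $k_{(2)}$. The product defining $\delta$ omits at most one fine index and has all $\sigma_i\ge A$, which gives the first bound. In the product defining $\mu$, all $\sigma_i$ equal $\Gamma$ except for at most one $A$ and one $B$. These exceptions cost at most $k_{(2)}^{2\Gamma-A-B}$, which gives the second bound.

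Blocks with $k_{(2)}>T$ are estimated by zero. Summing the geometric series in (14) and using (6), their total error is $O(T^{-(A+B)})$.

Suppose now that $k_{(2)}\le T$. Since $\Gamma\ge(A+B)/2$, for $i\ge3$ we have
$$k_{(i)}^{-\Gamma}\le(k_{(i)}/N)^{-(A+B)}(T/N^2)^{(A+B)/2}.$$
Put $c_1=\min\{A,(2-\kappa)(A+B)/2\}>0$ and $\zeta=(k_{(2)}/k_{(1)})^AN^{-c_1(q-2)}$. Then (14) gives
$$\delta\le\zeta t^{-A},\qquad\mu\le\zeta t^{-(A+B)}.\tag{15}$$

For each fixed $u>0$, the sum of $\zeta^u$ over such blocks with a given $t$ is bounded uniformly in $t$ and $n$. Indeed, the sum over $k_{(1)}$ is geometric, and the number of ways to assign the values to positions is bounded. There are $O(\log^{q-2}n)$ choices of $k_{(3)},\dots,k_{(q)}$, and these determine $k_{(2)}$. The factor $N^{-uc_1(q-2)}$ absorbs this count. When (15) is inserted into (6), (12) or (13), it therefore remains only to sum over $t\in\mathcal K$.

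**Step 6. Summation.** We have
$$T^{-(A+B)}\asymp n^{-\rho},\qquad T/n^2\le T^{-D/d}.\tag{16}$$
The remaining blocks with $t>T$ contribute $\lesssim\sum_{t>T}t^{-(A+B)}\lesssim n^{-\rho}$.

If the series rule is used for $N<t\le T$, then $D=D_{\rm P}$, and these blocks contribute
$$\lesssim\sum_{N<t\le T}t^{-A/(2s+1)}(t/n^2)^{s/(2s+1)}.$$
If $A<s$, the terms increase geometrically, and (16) bounds the sum by $CT^{-(A+sD/d)/(2s+1)}=CT^{-(A+B)}$. If $A\ge s$, the sum is $O(n^{-\rho_0-A/(2s+1)}\log n)$.

If the spectral rule is used, then $D/d=\max(2A+2B,\,4B+B/s)$, and the contribution is
$$\lesssim\sum_{N<t\le T}t^{-(A+B)/2}(t/n^2)^{1/4}+\sum_{N<t\le T}t^{-A}(t/n^2)^{s/(4s+1)}.$$
These sums are empty unless $D<d$, in which case $A+B<1/2$. The terms of the first sum then increase geometrically. By (16) and $D/d\ge2A+2B$, that sum is $O(T^{-(A+B)})$.

If $A<s/(4s+1)$, the terms of the second sum also increase geometrically. By (16) and $D/d\ge4B+B/s$, it too is $O(T^{-(A+B)})$. Otherwise it is $O(n^{-2s/(4s+1)}\log n)$, and $2s/(4s+1)>\rho_0$. This proves (5), and hence Theorem 1. ∎

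## Appendix II: Lower bounds

We mix over signs as in Birgé & Massart (1995) and Robins *et al.* (2009). We combine the mixtures with Assouad's argument, as Bonvini, Kennedy & Keele (2023) do for treatment effects. In our problem the same mixing signs act on all coordinates of the hypercube.

**Step 1. Construction.** Fix a smooth density $g_0\in\mathcal H^s(1)$ that is constant and positive on $[-1,2]$. Let $\psi$ be smooth with compact support in $(0,1)$, with $\int\psi=0$ and $\psi(1/2)=1$.

For integrated loss, use the $\ell=L$ functions $\psi_l(y)=\psi(Ly-l+1)$. For pointwise loss, use $\ell=1$ and $\psi_1(y)=\psi\{L(y-y_0)+1/2\}$. For $\omega\in\{-1,1\}^\ell$, put $\psi_\omega=\sum_l\omega_l\psi_l$.

Let $\varphi$ be smooth with compact support in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. Divide $[0,1]^d$ into $k\ge n$ congruent cubes $Q$. Obtain $\varphi_Q$, supported in $Q$, by translating and dilating the argument of $\varphi$. For signs $\lambda_Q$, put $\varphi_\lambda=\sum_Q\lambda_Q\varphi_Q$.

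With $\delta_1=c_2k^{-A}$, $\delta_2=c_2k^{-B}$ and $1\le L\le k^{B/s}$, define
$$f=1+\delta_1\varphi_\lambda,\qquad\pi=\frac1{2f},\qquad g(y\mid x)=g_0(y)+\delta_2\varphi_\lambda(x)\psi_\omega(y).$$
We have $\delta_1k^A=\delta_2k^B=c_2$ and $\delta_2L^s\le c_2$. For a small constant $c_2>0$, these distributions therefore lie in $\mathcal P$, with $w\equiv1/2$. The marginal density
$$g=g_0+\delta_1\delta_2\psi_\omega\tag{17}$$
does not depend on $\lambda$. Let $\bar P_\omega$ be the law of the observed sample, averaged over independent uniform signs $\lambda_Q$.

**Step 2. Divergence between neighbours.** Let $\omega$ and $\omega'$ differ only in coordinate $l$. Every cube has probability $1/k$ under every hypothesis. Given the cubes to which the observations belong, each mixture is a product over cubes.

As reference law within $Q$, take the conditional law of one observation when $\delta_1=\delta_2=0$. Under the two hypotheses, an observation has relative density $1+\lambda_Q(Z_0\pm Z_1)$, where
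$$Z_0=\varphi_Q(x)\Big\{2\delta_1(1-r)+\delta_2r\sum_{l'\ne l}\frac{\omega_{l'}\psi_{l'}(y)}{g_0(y)}\Big\},\qquad Z_1=\delta_2r\varphi_Q(x)\frac{\psi_l(y)}{g_0(y)}.$$
Under the reference law, both variables have mean zero. Also $Z_0Z_1=0$, and $|Z_0\pm Z_1|\le1/2$ for small $c_2$. Their second moments $m_0$ and $m_1$ satisfy
$$m_0\lesssim\delta_1^2+\delta_2^2\,1\{\ell>1\},\qquad m_1\lesssim\delta_2^2/L.$$

Suppose that $Q$ contains $\nu$ observations $o_1,\dots,o_\nu$. Their mixture densities $p_\pm$ are at least $2^{-\nu}$. Expanding the products and averaging over $\lambda_Q$ gives
$$p_+-p_-=2\sum_{S_0,S_1}\prod_{i\in S_0}Z_0(o_i)\prod_{i\in S_1}Z_1(o_i),$$
where the sum is over disjoint sets $S_0,S_1$, both of odd size. The summands are orthogonal, because $1$, $Z_0$ and $Z_1$ are. Selecting one element from each set, we obtain
$$\mathrm E\frac{(p_+-p_-)^2}{p_\pm}\le2^{\nu+2}\nu(\nu-1)m_0m_1(1+m_0+m_1)^{\nu-2}\le16\,\nu(\nu-1)4^{\nu-2}m_0m_1.$$

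The count $\nu$ is binomial with parameters $n$ and $1/k$. Since $k\ge n$,
$$\mathrm E\{\nu(\nu-1)4^{\nu-2}\}=n(n-1)k^{-2}(1+3/k)^{n-2}\le e^3n^2/k^2.$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and is conditionally additive over cubes. Hence
$$\mathrm{KL}(\bar P_\omega,\bar P_{\omega'})\lesssim\frac{n^2\delta_2^2}{kL}\big(\delta_1^2+\delta_2^2\,1\{\ell>1\}\big).\tag{18}$$

**Step 3. Choice of parameters.** The right-hand side of (18) is $\lesssim c_2^4n^2k^{-1-D/d}$ in each of the following cases:

1. pointwise loss, with $L=\lfloor k^{B/s}\rfloor$ and $D=D_{\rm P}$;
2. integrated loss, with $L=1$ and $D=2\alpha+2\beta$;
3. integrated loss, with $L=\lfloor k^{B/s}\rfloor$ and $D=2\beta+2\min(\alpha,\beta)+\beta/s$.

For integrated loss, use whichever of cases 2 and 3 has $D=D_{\rm I}$.

Suppose first that $D\le d$, and take $k=\lceil n^{2/(d+D)}\rceil^d\ge n$. For small $c_2$, Pinsker's inequality shows that neighbouring mixtures are within total variation distance $1/2$. By (17) and the triangle inequality, every estimator satisfies, in the pointwise case,
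$$\tfrac12\sum_{\omega=\pm1}\mathrm E_{\bar P_\omega}|\hat g(y_0)-g(y_0)|\ge\tfrac12\delta_1\delta_2.$$
In the integrated case, apply the same argument to the $L^1$ error on the $l$th interval and sum over $l$. This gives
$$2^{-L}\sum_\omega\mathrm E_{\bar P_\omega}\|\hat g-g\|_1\ge\tfrac12\delta_1\delta_2\sum_{l=1}^L\|\psi_l\|_1\gtrsim\delta_1\delta_2.$$
Since $\delta_1\delta_2\asymp n^{-2(\alpha+\beta)/(d+D)}$, Jensen's inequality and $\|\cdot\|_1\le\|\cdot\|_2$ give the lower bounds $n^{-2\rho_{\rm P}}$ and $n^{-2\rho_{\rm I}}$.

**Step 4. The full-data term.** Take $f\equiv1$, $\pi\equiv1/2$ and $g(y\mid x)=g_0(y)+c_2L^{-s}\psi_\omega(y)$, with $L=\lceil n^{1/(2s+1)}\rceil$. Neighbouring hypotheses have divergence $\lesssim c_2^2nL^{-2s-1}\le c_2^2$. The argument of Step 3 then gives the lower bound $n^{-2\rho_0}$ for each loss.

This also covers the case $D>d$. Indeed, $D\le D_{\rm P}\le(\alpha+\beta)/\rho_0$, so in that case $2(\alpha+\beta)/(d+D)>(\alpha+\beta)/D\ge\rho_0$. The proof of Theorem 2 is complete. ∎

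## References

Bandeira, A.S. & van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44**, 2479–2506.

Baraket, S., Daayeb, H., Khardani, S., Lyu, G. & Ouimet, F. (2026). Dirichlet kernel density estimation on the simplex with missing data. arXiv:2603.07447.

Birgé, L. & Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

Bonvini, M., Kennedy, E.H. & Keele, L.J. (2023). Minimax optimal subgroup identification. arXiv:2306.17464.

Dubnicka, S.R. (2009). Kernel density estimation with missing data and auxiliary variables. *Aust. N. Z. J. Stat.* **51**, 247–270.

Izenman, A.J. (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* **5**, 248–264.

Kennedy, E.H., Balakrishnan, S., Robins, J.M. & Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

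Kennedy, E.H., Balakrishnan, S. & Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika* **110**, 875–896.

Liu, S. & Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Luedtke, A. & Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Ann. Statist.* **52**, 1534–1563.

Mojirsheibani, M., Manley, K. & Pouliot, W. (2017). On density and regression estimation with incomplete data. *Comm. Statist. Theory Methods*. doi: 10.1080/03610926.2016.1277751.

Newey, W.K. & Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J.M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. & van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* **45**, 1951–1987.

Robins, J.M., Li, L., Tchetgen Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

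Robins, J.M., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.

Wang, Q. (2008). Probability density estimation with data missing at random when covariables are present. *J. Statist. Plann. Inference* **138**, 568–587.
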